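\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Many-Broadcast Channels with Causal State Information: Short-Message Capacity in the Symmetric and Degraded Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that knows the states of its receivers can classically increase throughput by power control, scheduling and spatial multiplexing. This paper studies these gains in the many-user regime, where the number of users grows linearly with the blocklength, messages have bounded length, and the error probability of each user must vanish. The states are independent across users and time, each receiver knows only its own state, and there is no output feedback. The transmitter knows all states causally or with any fixed look-ahead. For statistically identical users, the capacity is shown to equal the capacity with \emph{no} state information at the transmitter. This holds for finite channels with positive transition probabilities and for Gaussian multiantenna channels with bounded fading. The many-user capacity can therefore be strictly smaller than the limit of the classical capacities: an isotropic downlink with $a$ antennas has one degree of freedom instead of $a$. For positive finite channels with degraded classes of users that share a best state, the whole capacity region is determined. It can be strictly larger than the superposition coding region, although the sum capacity is the same.
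\end{abstract}

\section{Introduction}
Many-user information theory lets the number of users $k$ grow together with the blocklength $n$. It is motivated by machine-type systems that deliver a few bits to each of a very large number of devices. Its premise is that this joint limit need not agree with the classical one, in which $n\to\infty$ first and $k\to\infty$ afterwards. For the uplink, the effects of the joint limit have been studied in depth \cite{manyaccess,polyanskiy,kowshik}.

The downlink model was introduced by Chen, Chen and Guo \cite{manybroadcast}. They observed that time sharing cannot be reliable when $k$ is proportional to $n$, because each user then has a bounded number of channel uses. Their remedy is to group users with similar channels and let a whole group decode one long codeword. The capacity formulas that result are the classical ones for degraded channels \cite{bergmans,gallager}. This leaves open whether the joint limit can change the capacity of a downlink.

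This paper shows that it can, in a standard model: a fading downlink whose transmitter knows the channels of its users. Classically, this knowledge yields power control \cite{goldsmith}, multiuser diversity \cite{viswanath} and spatial multiplexing \cite{caire}. These techniques adapt the input to the current states of a few users. Reliable delivery of short messages, on the other hand, calls for many users to share a codeword. We determine the outcome of this conflict for memoryless states that are independent across users, with each receiver knowing only its own state and with no output feedback. For bounded message lengths and vanishing error probability, the results are as follows.
\begin{itemize}
\item If the users are statistically identical, causal state information does not increase the capacity, and neither does any fixed look-ahead. This is proved for positive finite channels (Theorem~\ref{thm:sym}) and for Gaussian multiantenna channels with bounded fading (Theorem~\ref{thm:gauss}).
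\item If a positive finite channel has degraded classes of users with a common best state, causal state information leaves the sum capacity unchanged but can enlarge the region. Theorem~\ref{thm:deg} gives the region in single-letter form.
\item Unlimited look-ahead behaves differently. For an isotropic channel with $a$ antennas it multiplies the capacity by exactly $a$, at every power (Proposition~\ref{prop}).
\end{itemize}

Several earlier works are related. For a fixed number of users, Jafar \cite{jafar} bounded the loss that arises when receivers do not know which of them is scheduled. Lapidoth, Ni and Wang \cite{lapidoth} showed that causal and noncausal state information are equivalent when the receivers know the state of the network. Maddah-Ali and Tse \cite{mat} showed that outdated state information is useful because it tells the transmitter what was overheard, and our coding scheme uses it for the same reason. For short downlink messages, Trillingsgaard and Popovski \cite{trillingsgaard} studied the cost of grouping and of control information. Song, Attiah and Yu \cite{song} showed how to serve a random subset of users without naming them, and we use their random tables. None of these works gives a converse of the kind proved here.

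The converse borrows two ideas. Decoding sets are smoothed, as in Liu, van Handel and Verd\'u \cite{liu}. A noise operator is then extrapolated by complex analysis, as in population recovery \cite{moitra,psw}. The new step is to apply the extrapolation to a family of simulations of one user's channel, in a way that respects causality.

Section~\ref{sec:def} describes the model. Section~\ref{sec:main} states the results and gives examples. Section~\ref{sec:concl} discusses their limits. Complete proofs are in the Appendix.

\section{Notations and Definitions}
\label{sec:def}
Logarithms are natural, and $h(\cdot)$ is the binary entropy function. We write $x^t=(x_1,\dots,x_t)$, which is empty for $t\le0$, and $z^+=\max\{z,0\}$.

There is a fixed number $L$ of classes, and class $\ell$ has $k_\ell$ users. The total number of users is $k$. A user $j$ of class $\ell$ has a message $W_j$, uniform on $\{1,\dots,M_\ell\}$ with $M_\ell\ge2$. It also has states $S_{j,1},\dots,S_{j,n}$, each with law $P_\ell$. All messages and states are mutually independent. At time $t$ the transmitter sends $X_t$, and user $j$ receives the output $Y_{j,t}$ of a memoryless channel $p(\cdot|X_t,S_{j,t})$.

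\begin{definition}[Code with look-ahead $D$]
Let $D\in\{0,1,2,\dots\}\cup\{\infty\}$. A code of length $n$ and error probability $\epsilon$ has two parts.
\begin{enumerate}
\item An encoder, possibly randomized, chooses $X_t$ from all the messages and from the states of all users up to time $\min\{t+D,n\}$.
\item For each user $j$, a decoder forms $\hat W_j$ from $(S_j^n,Y_j^n)$, and $\max_j\PP[\hat W_j\ne W_j]\le\epsilon$.
\end{enumerate}
\end{definition}

Thus $D=0$ is causal state information and $D=\infty$ is noncausal state information. The error criterion is that of \cite{manybroadcast}. The encoder sees no outputs, so the joint law of the noises of different users is irrelevant.

\begin{definition}[Short-message capacity]
A vector $(R_1,\dots,R_L)$ is achievable if there is a sequence of codes, with $k_\ell$ and $M_\ell$ depending on $n$, such that $\epsilon_n\to0$, $k_\ell\log M_\ell/n\to R_\ell$ for every $\ell$, and
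\begin{align}
\label{eq:short}
\max_\ell\,\log M_\ell=o\big(\log\log(1/\epsilon_n)\big).
\end{align}
The capacity region $\mc C_D$ is the closure of the set of achievable vectors. If $L=1$, its supremum is the capacity $C_D$.
\end{definition}

Condition \eqref{eq:short} holds automatically for bounded message lengths, however slowly $\epsilon_n$ vanishes. This is the case of main interest, and all our achievability results hold for arbitrary fixed sizes $M_\ell\ge2$. In the terminology of \cite{manybroadcast}, a point of $\mc C_D$ corresponds to message lengths $nR_\ell/k_\ell$. Every sequence in the definition has $k=O(n)$.

\section{Main Results}
\label{sec:main}
Without state information at the transmitter, the converse for identical users is short. One virtual receiver can imitate every user, and so it can decode every message. This argument fails when the input depends on the states. The input is then tailored to the real users and not to the virtual one, and each state sequence can also act as a private key. In fact the conclusion is false both for long messages and for $D=\infty$. A proof must therefore use the shortness of the messages together with causality.

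\subsection{Discrete Memoryless Channels}
Call the channel \emph{positive} if its alphabets are finite and $p(y|x,s)>0$ for all $x,s,y$.

\begin{theorem}
\label{thm:sym}
For a positive channel with $L=1$ and every finite $D\ge0$,
\begin{align}
C_D=\max_{P_X}I(X;Y|S),
\end{align}
where $X$ is independent of $S\sim P_1$.
\end{theorem}

By comparison, a single user with a long message already achieves $\max_{P_{X|S}}I(X;Y|S)$.

For several classes, let $\bar Y_\ell=(S,Y)$ be the observation of a user of class $\ell$ when $S\sim P_\ell$ is independent of the input.

\begin{definition}[Degraded channel with a best state]
\label{def:deg}
The channel is degraded with best state $s^*$ if the following conditions hold.
\begin{enumerate}
\item For each $\ell<L$, the channel $X\to\bar Y_{\ell+1}$ is a stochastically degraded version of $X\to\bar Y_\ell$.
\item For each $s$, the channel $p(\cdot|\cdot,s)$ is a stochastically degraded version of $p(\cdot|\cdot,s^*)$.
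\item $P_\ell(s^*)>0$ for every $\ell$.
\end{enumerate}
The output of $p(\cdot|X,s^*)$ is denoted by $Y^*$.
\end{definition}

\begin{theorem}
\label{thm:deg}
Consider a positive channel that is degraded with a best state, and let $D\ge0$ be finite. Then $\mc C_D$ is the closure of the set of nonnegative vectors that satisfy
\begin{align}
R_\ell&\le I(U_\ell;Y^*|U_{\ell+1}),\label{eq:layer}\\
R_\ell+R_{\ell+1}+\dots+R_L&\le I(U_\ell;\bar Y_\ell),\qquad \ell=1,\dots,L,\label{eq:tail}
\end{align}
for some finite-valued Markov chain $U_L-\dots-U_2-X$ feeding the channel. Here $U_1=X$ and $U_{L+1}$ is constant.
\end{theorem}

Without state information, the constraints are $R_\ell\le I(U_\ell;\bar Y_\ell|U_{\ell+1})$, as in \cite{manybroadcast}. In \eqref{eq:layer} each layer is instead limited by the best state, however rare that state is. The sum capacity remains $\max_{P_X}I(X;\bar Y_1)$. In the scheme that achieves the region, a user waits for a run of best states, during which it overhears the data of the stronger classes. It then joins a group of users that had the same run, and those data no longer interfere with it.

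As an example, let the channel be binary symmetric with crossover probability $\alpha\in(0,1/2)$ in state $s^*$, and let the output be a fair coin in the only other state. Take $L=2$ and $P_\ell(s^*)=\pi_\ell$, with $0<\pi_2<\pi_1<1$. Put $C^*=\log2-h(\alpha)$. Then $I(U;\bar Y_\ell)=\pi_\ell I(U;Y^*)$ for every auxiliary $U$. Theorem~\ref{thm:deg} and Proposition~\ref{prop} below give the last two of three strictly nested regions:
\begin{align*}
\text{no state information:}&\quad R_1/\pi_1+R_2/\pi_2\le C^*,\\
0\le D<\infty:&\quad R_1+R_2\le\pi_1C^*,\quad R_1+R_2/\pi_2\le C^*,\\
D=\infty:&\quad R_1+R_2\le C^*.
\end{align*}

\subsection{Gaussian Many-Broadcast with Fading}
Let $L=1$. The transmitter has $a$ antennas, each user has $a'$ antennas, and
\begin{align}
\label{eq:gauss}
Y_{j,t}=S_{j,t}X_t+Z_{j,t},\qquad \sum_{t=1}^n\E|X_t|^2\le n\gamma .
\end{align}
Here $\gamma>0$, the state is a real $a'\times a$ matrix, and $Z_{j,t}\sim\mc N(0,I)$. Complex channels and block fading with a fixed coherence time are special cases, obtained by enlarging the matrix.

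\begin{theorem}
\label{thm:gauss}
Suppose that the law of $S$ has bounded support. For every finite $D\ge0$,
\begin{align}
\label{eq:gcap}
C_D=c(\gamma):=\max_{\Sigma\succeq0,\ \tr\Sigma\le\gamma}\ \frac12\,\E\log\det\big(I+S\Sigma S^{\mathsf T}\big).
\end{align}
\end{theorem}

This is the ergodic capacity of a single link whose transmitter does not know the fading \cite{telatar}. Call the channel \emph{isotropic} if $a'=1$ and $S$ is uniform on the unit sphere of $\mathbb R^a$. By Jensen's inequality, \eqref{eq:gcap} then becomes
\begin{align}
\label{eq:iso}
C_D=\frac12\log\Big(1+\frac\gamma a\Big),\qquad 0\le D<\infty.
\end{align}
The next result compares these capacities with those of neighboring models.

\begin{proposition}
\label{prop}
\begin{enumerate}
\item For the channels of Theorem~\ref{thm:deg}, $\mc C_\infty$ is the set of nonnegative vectors with $\sum_\ell R_\ell\le\max_{P_X}I(X;Y^*)$.
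\item For the isotropic channel, $C_\infty=\frac a2\log(1+\gamma/a)$.
\item For the isotropic channel with $D=0$, any fixed number $k\ge a$ of users and unrestricted message lengths, the classical sum capacity is at least $\frac12\log(1+\gamma)$. It is also at least $(\frac a2-o(1))\log\gamma$ as $\gamma\to\infty$.
\item If $a=a'=1$ and $S$ has unbounded support, then $C_0=\infty$.
\end{enumerate}
\end{proposition}

Part 3 and \eqref{eq:iso} show that the joint limit is strictly smaller than the iterated limit for every $a\ge2$ and $\gamma>0$. Part 4 shows that the boundedness assumption in Theorem~\ref{thm:gauss} cannot be dropped. In particular, the theorem does not extend to untruncated Rayleigh fading.

For a numerical example, take $a=8$, $\gamma=100$ and $k=n/4$. The message length $nC_D/k$ is about $7.5$ bits for every finite $D$, the same as with no state information. For $D=\infty$ it is about $60$ bits.

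\section{Concluding Remarks}
\label{sec:concl}
For the symmetric and degraded channels considered here, causal knowledge of private states does not increase the total number of short messages that can be delivered reliably. It only changes how that total can be divided among unequal users.

The results are asymptotic, and the converse converges slowly in $\epsilon$. They do not rule out gains at a fixed error probability, especially when the coherence time is long. Some restriction like \eqref{eq:short} is necessary. If $\log M/\log(1/\epsilon_n)\to\infty$, the rates in part 3 of Proposition~\ref{prop} are attained by serving a few users at a time with ordinary codes, whose error probabilities decay exponentially. We have not located the transition between $\log\log(1/\epsilon)$ and $\log(1/\epsilon)$. States with memory, and classes that are not degraded, also remain open.

\section*{Appendix: Proofs}
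\subsection{Converse}
Throughout this part $D$ is finite. We compare each user with a virtual receiver whose channel is slightly better. The main step, Lemma~\ref{lem:one}, bounds what the virtual receiver fails to learn about a message by what it learns about the states of that user. Both kinds of information must pass through the same virtual channel.

We use two standard variance bounds \cite{blm}. The Efron--Stein inequality states that $\Var F(Y)\le\frac12\sum_t\E(F(Y)-F(Y^{(t)}))^2$, where $Y$ has independent coordinates and $Y^{(t)}$ has coordinate $t$ resampled. The Gaussian Poincar\'e inequality implies that $\Var F(Y)\le\tau^2\sup|\nabla F|^2$ for $Y\sim\mc N(\mu,\tau^2I)$.

\subsubsection{An enhanced channel}
For small $\kappa\in(0,1/2]$ we construct channels $p_1,p_2,\nu$ and a function $q$ such that
\begin{align}
\label{eq:blank}
p_1(\cdot|x,s)=(1-\kappa)\,p_2(\cdot|x,s)+\kappa\,\nu(\cdot|q(x),s).
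\end{align}
A sample from $\nu$ is called a \emph{blank}. The users are given the outputs of $p_1$, from which they can simulate their original outputs. The virtual receiver of class $\ell$ observes
\begin{align}
V_t=(q(X_t),S'_t,Y'_t),\qquad S'_t\sim P_\ell,\quad Y'_t\sim p_2(\cdot|X_t,S'_t),
\end{align}
where $S'_t$ is a fresh state that the encoder does not see.

\emph{Positive channels.} Fix an input $x_0$, let $q$ be constant, and put
\[
\nu(\cdot|s)=p(\cdot|x_0,s),\qquad p_1=\frac{p-\kappa\nu}{1-\kappa},\qquad p_2=\frac{p_1-\kappa\nu}{1-\kappa}.
\]
These are channels when $\kappa$ is small. A user recovers $p$ from $p_1$ by replacing each output by a blank with probability $\kappa$.

\emph{Gaussian channels.} Rescale the input so that $\|S\|\le1$ in operator norm. Fix $\sigma\in(0,1/2)$ and put $\tau^2=1-2\sigma^2$. Add independent $\mc N(0,\sigma^2I)$ noise to each input, and from now on let $X_t$ denote the perturbed input. Its average power is at most $\gamma+a\sigma^2$. Let $p_1(\cdot|x,s)=\mc N(sx,\tau^2I)$. A user recovers its original channel by adding Gaussian noise of covariance $2\sigma^2I-\sigma^2ss^{\mathsf T}\succeq\sigma^2I$.

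Fix $A>0$, let $q(x)$ be a nearest point of $A\mathbb Z^a$, and put $\nu(\cdot|q,s)=\mc N(sq,\tau^2I/2)$. Since $|y-sx|^2\le2|y-sq|^2+2|x-q|^2$, the densities satisfy
\[
\frac{p_1(y|x,s)}{\nu(y|q(x),s)}\ge2^{-a'/2}e^{-aA^2/(4\tau^2)} .
\]
Hence \eqref{eq:blank} defines a channel $p_2$ when $\kappa$ is small.

\emph{A common source for the outputs.} We generate all outputs at time $t$ from one variable $G_t$, using the users' states and independent randomness. For Theorems~\ref{thm:sym} and~\ref{thm:gauss}, take $G_t=X_t$. For Theorem~\ref{thm:deg}, take $G_t\sim p_2(\cdot|X_t,s^*)$. This is possible because
\[
p_2(\cdot|x,s)=(1-\kappa)^{-2}p(\cdot|x,s)+\big(1-(1-\kappa)^{-2}\big)p(\cdot|x_0,s).
\]
By linearity, the degrading kernels of Definition~\ref{def:deg} also work for $p_2$. For the same reason, we may generate the virtual output of class $\ell+1$ from that of class $\ell$.

Finally, put $I_j=I(S_j^n;W_j,X^n)$. Write $\mathbf W$ and $\mathbf S$ for all the messages and all the states. Their independence gives
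\begin{align}
\label{eq:budget}
\sum_jI_j\le I(\mathbf S;X^n|\mathbf W)=O(n).
\end{align}
Indeed, the middle term is at most $n\log|\mc X|$ for a positive channel. For a Gaussian channel it is at most $n\gamma/(2\sigma^2)$, because of the perturbation.

\subsubsection{Soft decoders}
Fix a user and drop its index. Let $P_S$ be its state law and $M$ its number of messages. From now on $Y^n$ denotes the output of $p_1$.

\begin{lemma}
\label{lem:soft}
For sufficiently small $\epsilon$ there are functions $f_w(s^n,y^n)\in[0,1]$, $w=1,\dots,M$, such that $\sum_wf_w\le1$,
\[
\PP[f_W(S^n,Y^n)=1]\ge1-\sqrt\epsilon,
\]
and, for \emph{all} $w,s^n,x^n$ and $Y^n\sim\prod_tp_1(\cdot|x_t,s_t)$,
\begin{align}
\label{eq:var}
\Var f_w(s^n,Y^n)\le\lambda^2:=\frac{c_0}{\log(1/\epsilon)}.
\end{align}
The constant $c_0$ depends only on the enhanced channel.
\end{lemma}
\begin{IEEEproof}
Degrade $y^n$ to an output of the original channel and run the original decoder. Let $g_w(s^n,y^n)$ be the probability that the result is not $w$, and put $\Gamma=\log(1/g_w)$. Let $r=(\frac12\log(1/\epsilon))^{1/2}\ge2$. Define $f_w=\chi(\sqrt\Gamma)$, where $\chi$ is $0$ on $[0,1]$, is $1$ on $[r,\infty]$, and is linear in between.

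If $f_w>0$ then $g_w<1/2$, which holds for at most one $w$. Since $\E g_W\le\epsilon$, Markov's inequality gives $g_W\le\sqrt\epsilon$, and hence $f_W=1$, with probability at least $1-\sqrt\epsilon$.

The function $\chi$ is $(2/r)$-Lipschitz, so for \eqref{eq:var} it suffices to bound $\Var\sqrt\Gamma$ by a constant. Fix $s^n$. If $g_w$ is identically $0$ or identically $1$, then $f_w$ is constant. Otherwise $0<g_w<1$ everywhere.

For a positive channel, let $b=\kappa\min_{s,y}\nu(y|s)$. Let $\mu=\prod_t\mu_t$ be the law of the degraded sequence given $y^n$, and let $\pi$ be $\mu$ conditioned on the decoder not returning $w$. Then $D(\pi\|\mu)=\Gamma$. Let $d_t$ be the total variation distance between the marginals $\pi_t$ and $\mu_t$. Superadditivity of divergence and Pinsker's inequality give $\sum_td_t^2\le\Gamma/2$.

Changing $y_t$ replaces $\mu_t$ by some $\mu'_t$ and multiplies $g_w$ by $\E_{\pi_t}[\mu'_t/\mu_t]$. The ratio $\mu'_t/\mu_t$ lies in $[b,1/b]$ and has mean one under $\mu_t$. So the multiplier is at least $b$ and is within $d_t/b$ of one. Thus $\Gamma$ changes by at most $d_t/b^2$, and $\sqrt\Gamma$ by at most $d_t/(b^2\sqrt\Gamma)$. The Efron--Stein inequality gives $\Var\sqrt\Gamma\le1/(4b^4)$.

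For a Gaussian channel, $g_w(y)=\E\,\psi(y+\sigma Z)$ for a standard normal vector $Z$ and some $\psi$ with values in $[0,1]$. Let $\pi$ be the law of $Z$ reweighted by $\psi(y+\sigma Z)/g_w(y)$. Then
\[
\sigma^2|\nabla\Gamma|^2=|\E_\pi Z|^2\le2D(\pi\|\mc N(0,I))\le2\Gamma .
\]
Hence $|\nabla\sqrt\Gamma|^2\le1/(2\sigma^2)$, and the Poincar\'e inequality applies.
\end{IEEEproof}

\subsubsection{Extrapolation}
\begin{lemma}
\label{lem:extra}
For an integer $N\ge1$, let $\theta_i=\frac\kappa2(1+i/N)$, $i=1,\dots,N$. There are real numbers $c_1,\dots,c_N$ such that $m(r)=\sum_ic_i(1-\theta_i)^r$ satisfies
\[
m(0)=1,\qquad\sum_{r\ge1}m(r)^2\le\frac2\kappa e^{-\kappa N},\qquad\sum_i|c_i|\le\frac2\kappa(8e)^N .
\]
\end{lemma}
\begin{IEEEproof}
Put $\rho_i=1-\theta_i$, and let
\[
B(z)=\prod_i\frac{\rho_i-z}{1-\rho_iz},\qquad \beta=B(0)\le(1-\kappa/2)^N .
\]
Then $1-\beta^2\ge\kappa/2$. Since $B(\infty)=1/\beta$, partial fractions give real $c_i$ with
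\[
\frac{1-\beta B(z)}{1-\beta^2}=\sum_i\frac{c_i}{1-\rho_iz}=\sum_{r\ge0}m(r)z^r .
\]
So $m(0)=1$. As $|B|=1$ on the unit circle, Parseval's identity gives $\sum_{r\ge1}m(r)^2=\beta^2/(1-\beta^2)$, which proves the second claim. Evaluating the coefficients at the poles gives
\[
|c_i|=\frac{\beta(1-\rho_i^2)}{\rho_i(1-\beta^2)}\prod_{l\ne i}\frac{1-\rho_i\rho_l}{|\rho_i-\rho_l|}\le\frac2\kappa\,\frac{(4N)^{N-1}}{(i-1)!\,(N-i)!}.
\]
These bounds sum to $\frac2\kappa(8N)^{N-1}/(N-1)!\le\frac2\kappa(8e)^N$.
\end{IEEEproof}

\subsubsection{A martingale that approximates the decoder}
For a fixed input sequence $x$, let $\QQ_x$ be the law under which $S^n$ is i.i.d.\ $P_S$ and $(Y^n,V^n)$ is generated from $(x,S^n)$ as above. Under $\QQ_x$ the triples $(S_t,Y_t,V_t)$ are independent over $t$, and $S_t$ is independent of $V_t$. Write $\|\cdot\|$ for the norm of $L^2(\QQ_x)$.

\begin{lemma}
\label{lem:mart}
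Let $f(s^n,y^n)\in[0,1]$ satisfy \eqref{eq:var} with $0<\lambda<1$. There are bounded functions $\Phi_t(s^t,y^{t-D-1},v^n)$, $t=0,\dots,n$, that do not depend on $x$ and have the following properties. For $t\ge1$, the average of $\Phi_t$ over $s_t\sim P_S$ is $\Phi_{t-1}$. For every $x$,
\begin{align}
\label{eq:approx}
\|\Phi_0-\E_{\QQ_x}f\|\le\zeta,\qquad\|\Phi_n-f\|\le\zeta,\qquad\text{where }\zeta=C(\kappa,D)\,\lambda^{\kappa/14}.
\end{align}
\end{lemma}
\begin{IEEEproof}
We first define operators on a single coordinate $\xi_t=(S_t,Y_t)$. Let $q_t=q(x_t)$, which can be read from $v_t$. Let $E_t$ be the average over $\xi_t$ under $\QQ_x$, and let $E^S_t$ be the average over $s_t\sim P_S$. Put
\[
(J_tg)(s)=\int g(s,y)\,\nu(dy|q_t,s).
\]
By \eqref{eq:blank} and Jensen's inequality, $J_t$ has norm at most $\kappa^{-1/2}$. For $0\le\theta\le\kappa$ and $v_t=(q_t,s',y')$, put
\begin{align}
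(K_{\theta,t}\,g)(v_t)=(1-\kappa)g(s',y')+(\kappa-\theta)(J_tg)(s')+\theta E_t^SJ_tg .
\end{align}
This Markov kernel inserts a blank with probability $\kappa$, and on a part of that event it also redraws the state. By \eqref{eq:blank}, it carries the law of $V_t$ to the law of $\xi_t$ \emph{for every $\theta$}. It has two further properties.
\begin{itemize}
\item[(a)] If $g$ depends only on $s$, then $K_{\theta,t}\,g=(1-\theta)g(s')+\theta E_t^Sg$.
\item[(b)] If $E_tg=0$, then $K_{\theta,t}\,g$ has mean zero and $\|K_{\theta,t}\,g\|^2\le(1-\theta)\|g\|^2$.
\end{itemize}
For (b), write $K_{\theta,t}=(1-\theta)K'+\theta K''$, where $K'$ and $K''$ are Markov kernels and $K''$ ignores $(s',y')$. Then
\[
\Var(K_{\theta,t}\,g)\le(1-\theta)^2\,\E K'(g^2)\le(1-\theta)\,\E K_{\theta,t}(g^2)=(1-\theta)\|g\|^2 .
\]

Let $K_\theta^{>t}=\prod_{u>t}K_{\theta,u}$. With $c_i,\theta_i$ from Lemma~\ref{lem:extra}, define
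\begin{align}
T_0=\sum_ic_iK_{\theta_i}^{>0},\qquad
T_t=(I-E_t^S)\Big(\prod_{u=\max\{1,t-D\}}^{t}J_u\Big)\sum_ic_iK_{\theta_i}^{>t}\quad(t\ge1),
\end{align}
and put $\Phi_t=\sum_{u=0}^tT_uf$. These functions have the required arguments and the averaging property. It remains to prove \eqref{eq:approx}.

Fix $x$ and write $f=\phi+e$, where $\phi=\E_{\QQ_x}[f|S^n]$. Then $\|\phi\|\le1$ and $\|e\|\le\lambda$.

\emph{The term $\phi$.} Use the orthogonal decomposition $\phi=\sum_{\mc A\subseteq\{1,\dots,n\}}\phi_{\mc A}$, in which $\phi_{\mc A}$ depends only on the states indexed by $\mc A$ and has mean zero in each of them. Put $\Delta_0=\phi_\emptyset=\E_{\QQ_x}f$ and $\Delta_t=\sum_{\mc A:\max\mc A=t}\phi_{\mc A}$. Each $J_u$ fixes functions of the states, so (a) gives
\[
T_0\phi=\sum_{\mc A}m(|\mc A|)\,\phi_{\mc A}(S'^n),\qquad
T_t\phi=\sum_{\mc A\ni t}m\big(|\mc A\cap(t,n]|\big)\,\phi_{\mc A}(S^t,S'_{t+1},\dots,S'_n).
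\]
The arguments are i.i.d.\ $P_S$, and the terms with multiplier $m(0)=1$ add up to $\Delta_t$. Hence
\begin{align}
\label{eq:phi}
\sum_{t=0}^n\|T_t\phi-\Delta_t\|^2=\sum_{\mc A}\|\phi_{\mc A}\|^2\sum_{r=1}^{|\mc A|}m(r)^2\le\frac2\kappa e^{-\kappa N}.
\end{align}

\emph{The term $e$.} Fix $\theta\in[\kappa/2,\kappa]$ and let $e_t=K_\theta^{>t}e$, so that $e_n=e$. The sum $e_{t-1}=E_te_t+K_{\theta,t}(I-E_t)e_t$ is orthogonal. By (b),
\[
\|e_{t-1}\|^2\le\|e_t\|^2-\theta\|(I-E_t)e_t\|^2 .
\]
Thus $\|e_0\|\le\lambda$ and $\sum_t\|(I-E_t)e_t\|^2\le2\lambda^2/\kappa$. The operator $(I-E_t^S)\prod_uJ_u$ in $T_t$ has norm at most $\kappa^{-(D+1)/2}$, and it annihilates $E_te_t$. The triangle inequality over $i$ now gives
\begin{align}
\label{eq:e}
\Big(\sum_{t=0}^n\|T_te\|^2\Big)^{1/2}\le\lambda\,(1+2\kappa^{-D-2})^{1/2}\sum_i|c_i| .
\end{align}

For $t\ge1$, the variable $T_tf-\Delta_t$ has mean zero given $(\xi^{t-1},V^n)$, and all the earlier such variables are functions of $(\xi^{t-1},V^n)$. They are therefore orthogonal, and
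\[
\|\Phi_n-\phi\|^2=\sum_{t=0}^n\|T_tf-\Delta_t\|^2 .
\]
Take $N=\lceil\frac17\log(1/\lambda)\rceil$. The square root of the bound in \eqref{eq:phi} is then $O(\lambda^{\kappa/14})$. Since $1+\log8<7/2$, the bound in \eqref{eq:e} is $O(\lambda^{1/2})$. Together with $\|f-\phi\|\le\lambda$, this proves both parts of \eqref{eq:approx}.
\end{IEEEproof}

\subsubsection{The inequality for one user}
We return to the true law $\PP$, under which the input depends on the states.

\begin{lemma}
\label{lem:one}
If $0<\delta\le1/2$ and $2\zeta<\delta^2$, then
\begin{align}
\label{eq:one}
H(W|V^n)\le\sum_{t=1}^nI\big(S_t;\,W,S^{t-1},Y^{t-D-1},V^n\big)+\eta,
\end{align}
where
\[
\eta=M(\delta+\zeta)+3\delta+2\log\frac1\delta\left(\sqrt\epsilon+\frac{I(S^n;W,X^n)+\log2}{\log(\delta^2/(2\zeta))}\right).
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:mart} to each $f_w$, and put $F_t^w=\delta+(\Phi_t^w)^+$. We omit the superscript when $w=W$. Let $\QQ$ be the law under which $(W,X^n)$ has its true distribution and the remaining variables follow $\QQ_{X^n}$. Then
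\[
D(\PP\|\QQ)=I(S^n;W,X^n),
\]
and $(X^n,V^n)$ has the same distribution under both laws.

The numbers $F_0^w$ are functions of $V^n$. By \eqref{eq:approx}, $\E\sum_wF_0^w\le1+M(\delta+\zeta)$. Normalizing them to a distribution on $w$ and using Jensen's inequality gives
\begin{align}
\label{eq:guess}
H(W|V^n)\le M(\delta+\zeta)-\E_\PP\log F_0 .
\end{align}

Let $\bar F_t$ be the average of $F_t$ over $s_t\sim P_S$, and put
\[
\Lambda_t=\delta+(1-\delta)\prod_{u=1}^t\frac{F_u}{\bar F_u},\qquad\Lambda_0=1 .
\]
Given $(W,S^{t-1},Y^{t-D-1},V^n)$, the ratio $\Lambda_t/\Lambda_{t-1}$ is a probability density in $s_t$ with respect to $P_S$. Nonnegativity of divergence gives
\begin{align}
\label{eq:test}
\E_\PP\log\Lambda_n\le\sum_tI\big(S_t;\,W,S^{t-1},Y^{t-D-1},V^n\big).
\end{align}
It remains to bound $\E_\PP\log(F_0\Lambda_n)$ from below.

By convexity, $\bar F_t\ge F_{t-1}\ge\delta$. Let $\Xi=\sum_t(\bar F_t-F_{t-1})\ge0$. Then
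\[
F_0\Lambda_n\ge(1-\delta)F_n\prod_t\frac{F_{t-1}}{\bar F_t}\ge(1-\delta)F_ne^{-\Xi/\delta}.
\]
Under $\QQ$, the variables $\Phi_0$ and $\Phi_n$ have the same mean. Since $f_W\ge0$,
\[
\E_\QQ\Xi=\E_\QQ\Phi_n^+-\E_\QQ\Phi_0^+\le\E_\QQ(-\Phi_n)^+\le\zeta .
\]
Let $\mc B$ be the event that $|\Phi_n-f_W|>\delta$ or $\Xi>\delta^2$. Markov's inequality gives $\QQ[\mc B]\le2\zeta/\delta^2$. Data processing for divergence then gives
\[
\PP[\mc B]\le\frac{D(\PP\|\QQ)+\log2}{\log(\delta^2/(2\zeta))}.
\]
If $f_W=1$ and $\mc B$ does not occur, then $F_n\ge1$, and so $F_0\Lambda_n\ge(1-\delta)e^{-\delta}\ge e^{-3\delta}$. In all cases $F_0\Lambda_n\ge\delta^2$. Hence
\[
\E_\PP\log(F_0\Lambda_n)\ge-3\delta-2\log(1/\delta)\,\big(\sqrt\epsilon+\PP[\mc B]\big).
\]
Combine this with \eqref{eq:guess} and \eqref{eq:test}.
\end{IEEEproof}

\subsubsection{Summing over the users}
Consider a sequence of codes that achieves $(R_1,\dots,R_L)$, and keep the enhanced channel fixed. Fix $\delta_0\in(0,1)$. Apply Lemma~\ref{lem:one} to each user $j$, with $\delta=\delta_0/M_\ell$ if $j$ is in class $\ell$.

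By \eqref{eq:var} and \eqref{eq:approx}, $\log(1/\zeta)=\frac\kappa{28}\log\log(1/\epsilon_n)+O(1)$. So \eqref{eq:short} gives $\log(1/\delta)=o(\log(1/\zeta))$ uniformly over the users. For large $n$ the lemma therefore applies, and $\eta_j\le4\delta_0+o(1)(1+I_j)$. By \eqref{eq:budget} and $k=O(n)$, we get $\sum_j\eta_j\le4\delta_0k+o(n)$. Since $\delta_0$ is arbitrary, the sum of \eqref{eq:one} over any set of users holds with an error $o(n)$.

Fix $\ell$. Let $\mc J$ be the set of users in classes $\ell,\dots,L$, and let $V^n$ be the virtual output of class $\ell$. By data processing, \eqref{eq:one} holds with this $V^n$ for every $j\in\mc J$. Put
\[
\Omega_t=(W_{\mc J},S_{\mc J}^{t-1},G^{t-D-1}).
\]
The outputs $Y_j^{t-D-1}$ are generated from $\Omega_t$ by independent randomness. The states $S_{j,t}$ are independent of each other. They are also independent of $\Omega_t$, \emph{because the look-ahead is at most $D$}. Hence
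\[
\sum_{j\in\mc J}I\big(S_{j,t};W_j,S_j^{t-1},Y_j^{t-D-1},V^n\big)\le I(S_{\mc J,t};\Omega_t,V^n)=I(S_{\mc J,t};V^n|\Omega_t).
\]
Since $H(W_{\mc J}|V^n)\le\sum_jH(W_j|V^n)$, it follows that
\begin{align*}
H(W_{\mc J})-o(n)&\le I(W_{\mc J};V^n)+\sum_tI(S_{\mc J,t};V^n|\Omega_t)\\
&=\sum_{i=1}^n\Big[I(W_{\mc J};V_i|V^{i-1})+\sum_tI(S_{\mc J,t};V_i|\Omega_t,V^{i-1})\Big].
\end{align*}
Terms with $t>i+D$ vanish, because $S_{\mc J,t}$ is then independent of $(\Omega_t,V^i)$. For the other terms, note that $\Omega_1=W_{\mc J}$ and that $\Omega_{t+1}$ contains $(\Omega_t,S_{\mc J,t})$. For $t\le i+D$, the pair $(\Omega_t,S_{\mc J,t})$ is a function of
\[
U_{\ell,i}:=(W_{\mc J},S_{\mc J}^n,G^{i-1}).
\]
By the chain rule, the bracket is at most $I(U_{\ell,i};V_i|V^{i-1})$. This is at most $I(U_{\ell,i};V_i)$, since $V^{i-1}$ is generated from $G^{i-1}$ by independent randomness. We have proved
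\begin{align}
\label{eq:master}
n(R_\ell+\dots+R_L)\le\sum_{i=1}^nI(U_{\ell,i};V_i)+o(n).
\end{align}
Also $I(U_{\ell,i};V_i)\le I(X_i;V_i)$ by data processing.

\subsubsection{Converse to Theorem~\ref{thm:sym}}
By \eqref{eq:master}, $R_1\le\max_{P_X}I(X;Y'|S')$, evaluated for the channel $p_2$. Let $\kappa\to0$, so that $p_2\to p$.

\subsubsection{Converse to Theorem~\ref{thm:deg}}
Let $\Theta_\ell$ consist of all messages and states of class $\ell$. User $j$ can be simulated from $(S_j^n,G^n)$. Fano's inequality and independence give
\begin{align}
\label{eq:fano}
k_\ell\big[(1-\epsilon_n)\log M_\ell-h(\epsilon_n)\big]\le\sum_{j\text{ in class }\ell}I(W_j,S_j^n;G^n)\le I(\Theta_\ell;G^n|\Theta_{\ell+1},\dots,\Theta_L).
\end{align}
The left side is $nR_\ell-o(n)$. By the chain rule, the right side is at most $\sum_iI(U_{\ell,i};G_i|U_{\ell+1,i})$, where $U_{L+1,i}$ is constant.

Let $T$ be an independent uniform time index. Put $X=X_T$ and $U_\ell=(U_{\ell,T},T)$ for $2\le\ell\le L$. Each $U_{\ell+1}$ is a function of $U_\ell$ for $\ell\ge2$, so $U_L-\dots-U_2-X$ is a finite-valued Markov chain. For $\ell=1$, use data processing to replace $(U_{1,T},T)$ by $X$. Then \eqref{eq:fano} and \eqref{eq:master} give \eqref{eq:layer} and \eqref{eq:tail} for the channel $p_2$, up to $o(1)$.

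Entropy is uniformly continuous on the finite output alphabets. So replacing $p_2$ by $p$ changes the mutual informations by an amount that vanishes with $\kappa$, uniformly in the auxiliaries. For every $\omega>0$, the vector with entries $(R_\ell-\omega)^+$ therefore satisfies \eqref{eq:layer} and \eqref{eq:tail} for some chain. Let $\omega\to0$.

\subsubsection{Converse to Theorem~\ref{thm:gauss}}
Let $X=X_T$ as above, so that $\E|X|^2\le\gamma+a\sigma^2$. By concavity, the average of the terms in \eqref{eq:master} is at most
\[
I(X;V)=H(q(X))+I(X;Y'|S',q(X)).
\]
Let $Y$ be the output of $p_1$ with an independent state $S$. Revealing whether $Y$ is a blank in \eqref{eq:blank} adds at most $h(\kappa)$ to the mutual information. Hence
\[
(1-\kappa)I(X;Y'|S',q(X))\le I(X;Y|S,q(X))+h(\kappa)\le c\Big(\frac{\gamma+a\sigma^2}{1-2\sigma^2}\Big)+h(\kappa).
\]
The last step uses $I(X;Y|S,q(X))\le I(X;Y|S)$ and the Gaussian maximum entropy bound. The integer vector $q(X)/A$ has second moment at most $4(\gamma+a\sigma^2)/A^2$. Its entropy therefore tends to zero as $A\to\infty$, uniformly in the code. Let $n\to\infty$, $\kappa\to0$, $A\to\infty$ and $\sigma\to0$, in this order. Since $c(\cdot)$ is continuous, $R_1\le c(\gamma)$. \hfill$\blacksquare$

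\subsection{Achievability}
For Theorems~\ref{thm:sym} and~\ref{thm:gauss}, ignore the states at the transmitter and encode all the messages in one codeword, which every user decodes \cite{manybroadcast}. For the remaining results, the groups are formed by the users themselves.

Divide the block into $F$ frames of a fixed length. A frame carries a fixed number of \emph{packets}, which are indices from finite sets. A user is \emph{eligible} for a packet if its own states in that frame lie in a prescribed set of positive probability.

\begin{lemma}[Self-selected grouping]
\label{lem:group}
Fix $M\ge2$ and $\delta,\epsilon\in(0,1)$, and let $N$ be sufficiently large. Consider a packet with $N$ values. Assume that the transmitter knows who is eligible for it before it first uses its value. Assume also that an eligible user decodes it with error probability at most $\epsilon$ when all packets are independent, uniform and independent of the states. Then, as $F\to\infty$, the $F$ copies of this packet can deliver messages of size $M$ to
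\[
(F-O(1))\,g\ \text{ users},\qquad g=\lfloor(1-\delta)\log N/\log M\rfloor,
\]
with average error probability at most $4\epsilon$. This can be done for all such packets of the frame simultaneously, with disjoint sets of users.
\end{lemma}
\begin{IEEEproof}
Let $\pi>0$ be the probability of being eligible, and choose $F_0$ with $(1-\pi)^{F_0}\le\epsilon$. Assign $g$ users to each starting frame $1,\dots,F-F_0$. Each user examines $F_0$ consecutive frames from its start and joins the first in which it is eligible. It fails to join with probability at most $\epsilon$.

Given the frame that a user joins, the number of other members is a sum of independent indicators. Its mean is at most $g\sum_{i\ge0}\pi(1-\pi)^i=g$. By Chebyshev's inequality, it exceeds $g+g^{2/3}$ with probability at most $g^{-1/3}$.

As in \cite{song}, give each copy of the packet a fresh table of independent uniform entries from $\{1,\dots,M\}$, with $N$ rows and one column per user. The packet value is chosen uniformly among the rows that agree with the messages of all members. If there is no such row, it is chosen uniformly among all rows. A member decodes the row number and reads its own column, so it need not know the other members. With at most $g+g^{2/3}+1$ members, the probability that no row agrees is at most
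\[
\exp\big(-NM^{-(g+g^{2/3}+1)}\big)\le\exp\big(-N^{\delta-o(1)}\big).
\]

By the symmetry of the rows, each packet is uniform given the messages, the states and all previously chosen packets. So the decoding assumption applies. For large $N$, each of the four sources of error has probability at most $\epsilon$.
\end{IEEEproof}

To pass to the maximal error probability, fix tables and codebooks that attain the average. Then discard the users whose error probability exceeds $2\sqrt\epsilon$. They form a fraction at most $2\sqrt\epsilon$, and the encoder simulates their messages and states. Letting $\epsilon\to0$ slowly with $n$ gives a sequence of codes with fixed message sizes.

It remains to construct the frame for Theorem~\ref{thm:deg}. The construction is a pipeline of the kind used in block Markov relaying \cite{cover,xie}. Fix a chain and a vector that satisfy \eqref{eq:layer} and \eqref{eq:tail}.

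\subsubsection{Codebook generation}
A frame has $B+L-1$ blocks of length $m$. It carries packets $w_{\ell,b}$ for $1\le\ell\le L$ and $1\le b\le B$. Packet $w_{\ell,b}$ serves class $\ell$ and has $\lceil e^{m(1-\delta)R_\ell}\rceil$ values. For other $b$, put $w_{\ell,b}=1$. We call $(w_{1,b},\dots,w_{L,b})$ \emph{batch} $b$.

Each block $c$ has an independent random superposition codebook with $L$ layers. The codeword of layer $i$ is indexed by
\[
(w_{1,c-i+1},\dots,w_{i,c-i+1}).
\]
It is drawn symbol by symbol from $P_{U_i|U_{i+1}}$, independently for each such index and each choice of the indices of layers $i+1,\dots,L$.

\subsubsection{Encoding and decoding}
The transmitter sends the codeword of layer $1$. Packet $w_{\ell,b}$ is first used in block $b+\ell-1$. A user of class $\ell$ is eligible for it if its state is $s^*$ throughout blocks $1,\dots,b+\ell-2$. The transmitter thus needs only past states.

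An eligible user decodes in two stages, by joint typicality.

In the first stage it processes blocks $c=1,\dots,b+\ell-2$ in order, and within each block the layers $i=L,\dots,1$ in order. The only new packet in layer $i$ is $w_{i,c-i+1}$, and the user decodes it.

In the second stage it completes batches $d=1,\dots,b$ in order. The packets $w_{i,d}$ that are still unknown have $d+i-1\ge b+\ell-1$, so in particular $i\ge\ell$. In block $d+i-1$, the layers above $i$ carry earlier batches, which are known. The user looks for the unique completion of batch $d$ such that, for each of these $i$, the layer-$i$ codeword of block $d+i-1$ is jointly typical with the upper layers and with its observations. At the end it knows $w_{\ell,b}$.

\subsubsection{Error analysis}
We bound the probability of a first error, using the standard typicality estimates \cite{elgamalkim}. The correct codewords pass their tests with probability tending to one as $m\to\infty$.

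In the first stage the user's channel is $X\to Y^*$. By \eqref{eq:layer}, the probability that a wrong packet passes its test vanishes.

The second stage uses only blocks from $b+\ell-1$ on. Eligibility does not involve these blocks, so there the user's channel is $X\to\bar Y_\ell$. Consider a wrong completion whose first wrong packet is $w_{u,d}$. Then $u\ge\ell$ and $R_u>0$. For every $i\ge u$, its layer-$i$ codeword is conditionally independent of the observations, given the upper layers. The codebooks of different blocks are independent. So this completion passes all the tests with probability at most
\[
\exp\Big(-m\Big[\sum_{i\ge u}I(U_i;\bar Y_\ell|U_{i+1})-\delta'\Big]\Big)=\exp\big(-m[I(U_u;\bar Y_\ell)-\delta']\big),
\]
where $\delta'>0$ can be made arbitrarily small. There are at most $2^L\exp(m(1-\delta)\sum_{i\ge u}R_i)$ such completions. Degradedness and \eqref{eq:tail} give
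\[
\sum_{i\ge u}R_i\le I(U_u;\bar Y_u)\le I(U_u;\bar Y_\ell).
\]
Hence the error probability vanishes as $m\to\infty$, for fixed $B$.

Lemma~\ref{lem:group} now shows that the vector with entries $(1-\delta)^2\frac B{B+L-1}R_\ell$ is achievable. Letting $B\to\infty$ and $\delta\to0$ completes the proof of Theorem~\ref{thm:deg}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop}}
\emph{Parts 1 and 2, converse.} Every user can be simulated from its states and $G^n$. Here $G_t=Y_t^*$ in part 1, and $G_t=X_t+Z_t$ with $Z_t\sim\mc N(0,I_a)$ in part 2. Inequality \eqref{eq:fano} does not use causality. Summing it over $\ell$ gives $n\sum_\ell R_\ell\le I(X^n;G^n)+o(n)$, which yields both upper bounds.

\emph{Part 1, achievability.} Let a frame carry one packet, using a good code for $X\to Y^*$. A user is eligible if its state is $s^*$ throughout the frame. Apply Lemma~\ref{lem:group}, and share time among the classes.

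\emph{Part 2, achievability.} Let a frame carry $a$ packets. Send packet $i$ from antenna $i$, using a good scalar Gaussian code whose codewords have power at most $\gamma/a$. A user is eligible for packet $i$ if its channel vector stays within a distance $\omega$ of the $i$th basis vector throughout the frame. For fixed codes, its error probability tends to that of the scalar code as $\omega\to0$. Apply Lemma~\ref{lem:group}.

\emph{Part 3.} Beamforming to one user achieves $\frac12\log(1+\gamma)$. For the second bound, serve $a$ users, and let $\mathsf H$ be the square matrix of their channel vectors. Given $\delta>0$, choose $\omega>0$ such that the least singular value of $\mathsf H$ is at least $\omega$ with probability at least $1-\delta$. Let the users' code symbols form a vector $U\sim\mc N(0,\omega^2\gamma I/a)$. Send $\mathsf H^{-1}U$ on that event and $0$ otherwise. Ignorance of the event costs a user at most $\log2$. Each user therefore achieves $\frac{1-\delta}2\log(1+\omega^2\gamma/a)-\log2$. Let $\gamma\to\infty$ and then $\delta\to0$.

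\emph{Part 4.} Use frames of length one, and send a packet as one of $N$ equally spaced points of $[-\sqrt\gamma,\sqrt\gamma]$. A user is eligible if $|S|$ exceeds a threshold. For any $N$, a high enough threshold makes the error probability as small as desired, and the event still has positive probability. Lemma~\ref{lem:group} delivers $\lfloor(1-\delta)\log N/\log M\rfloor$ messages per channel use, and $N$ is arbitrary. \hfill$\blacksquare$

\end{document}
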